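\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\bsf}{\boldsymbol f}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\beps}{\boldsymbol\varepsilon}

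\begin{document}

\begin{frontmatter}
\title{A Level Set Proof of the Error Estimate for Wavelet Frame Based Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error estimate of Cai, Choi and Yang for image restoration by
$\ell_1$ minimization of tensor product B-spline framelet coefficients. As in their theorem, the
image has bounded pixel values and a controlled weighted framelet norm, the degradation operator has
bounded $\ell_\infty$ norm and singular values bounded below, and noisy entries are observed on a
uniformly random set. The proof writes the error as an average of binary images and applies
Hoeffding's inequality to pairs of them. It needs no covering numbers and no max-flow min-cut
theorem. It also lowers the power of the logarithm from $3/2$ to $1/2$ and the noise coefficient
from $16/3$ to $4$.
\end{abstract}

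\begin{keyword}
Tight wavelet frame \sep image restoration \sep error estimate \sep total variation \sep
coarea formula \sep Hoeffding's inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

An image often has to be recovered from a degraded copy of which only some entries survive.
Inpainting, joint deblurring and inpainting, and wavelet domain inpainting are problems of this
kind. In each of them, an unknown image $\bsf$ on a grid $\Omega$ is observed through
\begin{equation}\label{eq:data}
\bg[\bk]=(\A\bsf)[\bk]+\beps[\bk],\qquad \bk\in\Lambda\subseteq\Omega,
\end{equation}
where $\A$ is a linear operator on $\R^\Omega$ and the noise $\beps$ satisfies
\begin{equation}\label{eq:noise}
\frac1{|\Lambda|}\sum_{\bk\in\Lambda}|\beps[\bk]|^2\le\eta^2.
\end{equation}
Given a wavelet frame transform $\W$ and weights $\blam$, the analysis based approach (see, e.g.,
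\cite{COS}) restores $\bsf$ by a solution $\bu^\Lambda$ of
\begin{equation}\label{eq:model}
\min_{\bu\in[0,M]^\Omega}\|\blam\cdot\W\bu\|_1\quad\text{subject to}\quad
\frac1{|\Lambda|}\sum_{\bk\in\Lambda}\big|(\A\bu)[\bk]-\bg[\bk]\big|^2\le\eta^2.
\end{equation}

We work in the setting of Cai, Choi and Yang \cite{CCY}:
\begin{enumerate}
\item $\Omega=\{0,\dots,N-1\}^2$ with $N\ge2$, and we write $n=|\Omega|\ge4$.
\item $\Lambda$ is uniformly distributed on the $m$-element subsets of $\Omega$, where
$1\le m\le n$, and $\rho=m/n$.
\item $\A$ is deterministic and invertible. Its smallest singular value $\sigma_{\min}(\A)$ and its
$\ell_\infty$ operator norm $\|\A\|_\infty$ do not depend on $N$.
\end{enumerate}
Suppose that $\W$ is a tensor product B-spline framelet transform, that the weights satisfy
assumption A2 below with exponent $\beta\in(-1,1)$, and that $\bsf\in[0,M]^\Omega$ obeys
$\|\blam\cdot\W\bsf\|_1\le C_{\bsf}n^{1/2}$. The main theorem of \cite{CCY}, Theorem~2.8 there,
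states that with probability at least $1-n^{-1}$,
\begin{equation}\label{eq:goal}
\frac1n\|\bu^\Lambda-\bsf\|_{\ell_2(\Omega)}^2\le
\widetilde c\,\rho^{-1/2}n^{-\frac{\min\{1+\beta,1\}}4}(\log_2n)^{3/2}
+\frac{16}3\sigma_{\min}^{-2}(\A)\eta^2,
\end{equation}
where $\widetilde c$ is an explicit constant independent of $n$, $\rho$, $\eta$ and the number of
decomposition levels. Our purpose is to give a short proof of \eqref{eq:goal}. Under the same
hypotheses, the proof yields $(\ln n)^{1/2}$ in place of $(\log_2n)^{3/2}$ and $4$ in place of
$16/3$.

Estimates of this type originate with Cai, Shen and Ye \cite{CSY}, who treated $\A=I$. Their method
was extended to general $\A$ in \cite{CCY} and to total variation minimization in \cite{CCW}. All
three papers go through the $\ell_\infty$ covering numbers of a class of images of bounded total
variation. To estimate these numbers, one quantizes an image without increasing its total variation,
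by a lemma of \cite{CSY} based on the max-flow min-cut theorem, and counts the possible quantized
gradients. One then applies a ratio form of Bernstein's inequality on the resulting net, transfers
it to the whole class, and solves an equation for the radius of the net.

We keep from these papers the passage from framelet coefficients to total variation, and we replace
all the other steps by one observation. An image with values in $[-M,M]$ is \emph{exactly} $M$ times
the average of its $\pm1$ threshold images, and their mean boundary length is its total variation
divided by $2M$. The sampling error of $\|\A\bv\|^2$ is a quadratic form in $\bv$, so it is an
average over pairs of threshold images. For binary images, Hoeffding's inequality and a union bound
suffice. Since nothing is approximated, there is no approximation error to carry through $\A$ and no
radius to choose. The passage to total variation also becomes shorter: it follows from the binomial
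theorem.

The individual devices are classical. Thresholding and the discrete coarea formula are standard in
total variation minimization \cite{CD}, and counting binary configurations by their boundaries goes
back to Peierls \cite{Peierls}. A weighted union bound followed by averaging is the idea of the Occam
and PAC-Bayesian bounds \cite{BEHW,McAllester}. Generalization bounds for graph labelings in terms of
cut size appear in \cite{BLRR,Hanneke}, and independent pairs are used to handle second moments of
averaged classifiers in \cite{GLLMR}. To our knowledge, these devices have not previously been
combined to analyze \eqref{eq:model}.

Section~\ref{sec:prelim} recalls the framelet transform. Section~\ref{sec:discrete} states two
auxiliary results and deduces the main theorem from them, and Section~\ref{sec:function} passes to
the approximation of functions. The two auxiliary results are proved in Section~\ref{sec:proofs},
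and Section~\ref{sec:conclusion} contains closing remarks.

\section{Restoration error of the wavelet frame model}\label{sec:error}

\subsection{Preliminaries on B-spline framelets}\label{sec:prelim}

Fix an order $r\ge1$. The B-spline framelet masks of Ron and Shen \cite{RS} are the coefficient
sequences of the Laurent polynomials
\begin{equation}\label{eq:masks}
a_\alpha(w)=\pm\binom r\alpha^{1/2}w^{-\lfloor r/2\rfloor}
\Big(\frac{1+w}2\Big)^{r-\alpha}\Big(\frac{1-w}2\Big)^{\alpha},\qquad\alpha=0,\dots,r,
\end{equation}
with the plus sign for the low-pass mask $a_0$. Setting $w=e^{-i\xi}$ gives the familiar expressions
in $\cos^{r-\alpha}(\xi/2)\sin^\alpha(\xi/2)$.

Let $S_1,S_2$ be the periodic unit shifts on $\R^\Omega$, so that
$(S_j\bu)[\bk]=\bu[\bk+\boldsymbol e_j]$ with indices taken modulo $N$. Let
$\BB=\{0,\dots,r\}^2\setminus\{(0,0)\}$. The high-pass part of the undecimated tensor product
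transform with $L\ge1$ levels consists of the operators
\begin{equation}\label{eq:transform}
\W_{l,\bal}=\prod_{j=1}^2\Big(a_{\alpha_j}\big(S_j^{2^l}\big)\prod_{i=0}^{l-1}a_0\big(S_j^{2^i}\big)\Big),
\qquad 0\le l<L,\quad\bal=(\alpha_1,\alpha_2)\in\BB.
\end{equation}
For positive weights $\blam=\{\lambda_{l,\bal}[\bk]\}$, put
\[
\|\blam\cdot\W\bu\|_1=\sum_{l=0}^{L-1}\sum_{\bal\in\BB}\sum_{\bk\in\Omega}
\lambda_{l,\bal}[\bk]\,\big|(\W_{l,\bal}\bu)[\bk]\big|,
\]
and write $\|\W\bu\|_1$ when all weights equal $1$.

Finally, let $E$ be the set of unordered pairs of horizontally or vertically adjacent pixels of
$\Omega$. The graph $(\Omega,E)$ is connected and $|E|\le2n$. The discrete total variation of $\bu$
is
\[
\|\nabla\bu\|_1=\sum_{\{\bk,\bk'\}\in E}\big|\bu[\bk]-\bu[\bk']\big|.
\]

\subsection{Error estimate for the discrete model}\label{sec:discrete}

The assumptions on the operator and the weights are those of \cite{CCY}.
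\begin{enumerate}
\item[A1.] $\sigma_{\min}(\A)>0$, and neither $\sigma_{\min}(\A)$ nor $\|\A\|_\infty$ depends on $N$.
\item[A2.] $\lambda_{l,\bal}[\bk]=2^{\beta\Upsilon(l,\bal,\bk)}$, where the $\Upsilon(l,\bal,\bk)$
are integers with $0\le\Upsilon(l,\bal,\bk)\le\frac12\log_2n$.
\end{enumerate}

The first auxiliary result says that the random entries control the full norm of $\A\bv$, uniformly
over bounded images $\bv$ of small total variation. It is proved in Section~\ref{sec:proofprop}.

\begin{proposition}\label{prop:sampling}
Let $\A\ne0$ be a fixed linear operator on $\R^\Omega$. With probability at least $1-n^{-1}$, the
inequality
\begin{equation}\label{eq:sampling}
\frac1n\|\A\bv\|_{\ell_2(\Omega)}^2\le\frac1m\|\A\bv\|_{\ell_2(\Lambda)}^2
+\|\A\|_\infty^2M^2\sqrt{\Big(10+\frac{2\|\nabla\bv\|_1}M\Big)\frac{\ln n}m}
\end{equation}
holds simultaneously for all $M>0$ and all $\bv\in[-M,M]^\Omega$.
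\end{proposition}

The second bounds total variation by framelet coefficients. It is \cite[Lemma~2.6]{CCY}, whose proof
there gives the constant $6\binom r{\lfloor r/2\rfloor}$. We prove it afresh in
Section~\ref{sec:prooflemma}.

\begin{lemma}\label{lem:tv}
Let $\W$ be given by \eqref{eq:transform}, and let $C_{\W}=4\binom r{\lfloor r/2\rfloor}$. Then
\begin{equation}\label{eq:tv}
\|\nabla\bu\|_1\le C_{\W}\|\W\bu\|_1\qquad\text{for all }\bu\in\R^\Omega.
\end{equation}
\end{lemma}

The main theorem follows directly. In it, $C_{\W}$ may be any constant for which \eqref{eq:tv}
holds.

\begin{theorem}\label{thm:main}
Let $\W$ be given by \eqref{eq:transform}, and assume A1 and A2 with $-1<\beta<1$. With probability
at least $1-n^{-1}$, the following is true. For every $\bsf\in[0,M]^\Omega$ with
$\|\blam\cdot\W\bsf\|_1\le C_{\bsf}n^{1/2}$ and all data $\bg$ satisfying \eqref{eq:data} and
\eqref{eq:noise}, every solution $\bu^\Lambda$ of \eqref{eq:model} satisfies
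\begin{equation}\label{eq:main}
\frac1n\|\bu^\Lambda-\bsf\|_{\ell_2(\Omega)}^2\le
c\,\rho^{-1/2}n^{-\frac{\min\{1+\beta,1\}}4}(\ln n)^{1/2}+4\sigma_{\min}^{-2}(\A)\eta^2,
\end{equation}
where
\[
c=\frac{\|\A\|_\infty^2M^2}{\sigma_{\min}^2(\A)}\sqrt{10+\frac{4C_{\W}C_{\bsf}}M}.
\]
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop:sampling}. Put $\bv=\bu^\Lambda-\bsf\in[-M,M]^\Omega$
and $b=\max\{1-\beta,1\}$. Both $\bsf$ and $\bu^\Lambda$ are feasible for \eqref{eq:model}, and
$\bu^\Lambda$ is a minimizer. The triangle inequality therefore gives
\[
\frac1m\|\A\bv\|_{\ell_2(\Lambda)}^2\le4\eta^2
\qquad\text{and}\qquad
\|\blam\cdot\W\bv\|_1\le2C_{\bsf}n^{1/2}.
\]
By A2, every weight is at least $n^{\min\{\beta,0\}/2}=n^{(1-b)/2}$. Hence Lemma~\ref{lem:tv} yields
$\|\nabla\bv\|_1\le2C_{\W}C_{\bsf}n^{b/2}$. Inserting these bounds into \eqref{eq:sampling} and using
$n^{b/2}\ge1$, we get
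\[
\frac{\sigma_{\min}^2(\A)}n\|\bv\|_{\ell_2(\Omega)}^2\le\frac1n\|\A\bv\|_{\ell_2(\Omega)}^2
\le4\eta^2+\|\A\|_\infty^2M^2\sqrt{\Big(10+\frac{4C_{\W}C_{\bsf}}M\Big)\frac{n^{b/2}\ln n}m}.
\]
Since $m=\rho n$ and $2-b=\min\{1+\beta,1\}$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~2.8]{CCY}, including its explicit constant. With
$K=C_{\W}C_{\bsf}$, that theorem asserts \eqref{eq:goal} with
\[
\widetilde c=\frac{64\|\A\|_\infty^2M^2}{3\sigma_{\min}^2(\A)}
\Big[4+3\sqrt{5(4a+b)K(1+K)}\Big]\qquad\text{for some fixed }a\ge1.
\]
Take any $a\ge\max\{1,1/M\}$; in particular, $a=1$ is allowed when $M\ge1$. Then
$\sqrt{10+4K/M}\le\sqrt{10}+2\sqrt{aK}$, so $c\le\widetilde c$. Moreover
$(\ln n)^{1/2}\le(\log_2n)^{3/2}$ and $4\le16/3$, so \eqref{eq:main} implies \eqref{eq:goal}. The
additional assumption in \cite{CCY} that the noise has mean zero is not needed. As the event in
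Proposition~\ref{prop:sampling} involves only $\A$ and $\Lambda$, the noise may even depend on
$\Lambda$.
\end{remark}

\begin{remark}
For small $M$, it is necessary to let $a$ depend on $M$. Take $\A=I$, $\eta=0$, $\beta=0$, $L=1$,
$N$ even and $\rho=1/2$, and select a minimizer as a function of $(\Lambda,\bg)$. If the pixels of
$\bsf$ are independent and uniform on $\{0,M\}$, each unobserved pixel has expected squared error at
least $M^2/4$. So for some $\bsf\in\{0,M\}^\Omega$, the left side of \eqref{eq:goal} has expectation
at least $M^2/8$, while it never exceeds $M^2$. For fixed $N$, we may take $C_{\bsf}\to0$ as
$M\to0$. If $a$ were an absolute constant, \eqref{eq:goal} would then give
$\frac18\le\frac{256\sqrt2}3n^{-1/4}(\log_2n)^{3/2}+n^{-1}$, which fails for large $n$.
\end{remark}

\subsection{Approximation of the underlying function}\label{sec:function}

As in \cite[Section~2.3]{CCY}, the discrete estimate carries over to a function of which $\bsf$ is a
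sample. This subsection is not used elsewhere in the paper.

Let $N=2^J$ and $1\le L\le J$. Let $\phi$ and $\psi_{\bal}$, $\bal\in\BB$, be the tensor product
B-spline and framelets with the masks \eqref{eq:masks}. Put $\phi_{J,\bk}=2^J\phi(2^J\cdot-\bk)$ for
$\bk\in\Omega$, and
\[
\psi_{\bal,l,\bk}=
\begin{cases}
2^l\psi_{\bal}(2^l\cdot-\bk),&l\ge J,\quad\bk\in\Omega_l:=\{0,\dots,2^l-1\}^2,\\
2^{2l-J}\psi_{\bal}(2^l\cdot-2^{l-J}\bk),&l<J,\quad\bk\in\Omega_l:=\Omega.
\end{cases}
\]
All these functions are periodized to $\T^2=\R^2/\mathbb Z^2$. We use two standard facts
\cite{RS,DHRS,GT}.
\begin{enumerate}
\item[(i)] The $\phi_{J,\bk}$, together with the $\psi_{\bal,l,\bk}$ for $l\ge J$, form a tight frame
of $L_2(\T^2)$ with frame bound $1$.
\item[(ii)] If $\bsf[\bk]=2^J\langle f,\phi_{J,\bk}\rangle$, then
$(\W_{l,\bal}\bsf)[\bk]=2^J\langle f,\psi_{\bal,J-1-l,\bk}\rangle$ for $0\le l<L$.
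\end{enumerate}
The next statement corresponds to \cite[Theorem~2.10]{CCY}, with the decay condition there read as a
sum over all translates at each level.

\begin{corollary}
Assume A1, let $-1<\beta<1$, and take $\lambda_{l,\bal}[\bk]=2^{\beta(J-1-l)}$. Let
$f\in L_2(\T^2)$ satisfy $0\le f\le M$ and
\[
\sum_{l\ge J-L}2^{\beta l}\sum_{\bal\in\BB}\sum_{\bk\in\Omega_l}
|\langle f,\psi_{\bal,l,\bk}\rangle|\le C_f.
\]
Let $\bu^\Lambda$ solve \eqref{eq:model} for data \eqref{eq:data}--\eqref{eq:noise} generated by
$\bsf[\bk]=2^J\langle f,\phi_{J,\bk}\rangle$, and put
$u_J^\Lambda=2^{-J}\sum_{\bk\in\Omega}\bu^\Lambda[\bk]\phi_{J,\bk}$. Then, with probability at least
$1-4^{-J}$, \eqref{eq:main} holds with $C_{\bsf}=C_f$, and
\[
\|u_J^\Lambda-f\|_{L_2(\T^2)}^2\le
c\,\rho^{-1/2}2^{-\frac J2\min\{1+\beta,1\}}(J\ln4)^{1/2}
+4\sigma_{\min}^{-2}(\A)\eta^2+MC_\psi C_f2^{-(1+\beta)J},
\]
where $C_\psi=\max_{\bal\in\BB}\|\psi_{\bal}\|_{L_1(\R^2)}$.
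\end{corollary}

\begin{proof}
Since $\phi\ge0$ and $\int\phi=1$, we have $\bsf\in[0,M]^\Omega$. The weights satisfy A2, and (ii)
gives $\|\blam\cdot\W\bsf\|_1\le C_f2^J$. So Theorem~\ref{thm:main} applies. By (i), $f$ equals its
frame expansion, and the synthesis operator of the frame has norm at most $1$. Therefore
\[
\|u_J^\Lambda-f\|_{L_2(\T^2)}^2\le4^{-J}\|\bu^\Lambda-\bsf\|_{\ell_2(\Omega)}^2
+\sum_{l\ge J}\sum_{\bal\in\BB}\sum_{\bk\in\Omega_l}|\langle f,\psi_{\bal,l,\bk}\rangle|^2.
\]
The first term is bounded by \eqref{eq:main}. For $l\ge J$ we have
$|\langle f,\psi_{\bal,l,\bk}\rangle|\le MC_\psi2^{-l}\le MC_\psi2^{-(1+\beta)J}2^{\beta l}$, so the
second term is at most $MC_\psi C_f2^{-(1+\beta)J}$.
\end{proof}

\section{Proofs of the auxiliary results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{sec:proofprop}

We use Hoeffding's inequality for sampling without replacement
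\cite[Theorem~2 and Section~6]{Hoeffding}: for a fixed $\bz\in[-B,B]^\Omega$ with $B>0$, and for
$s>0$,
\begin{equation}\label{eq:hoeffding}
\PP\Big\{\frac1n\sum_{\bk\in\Omega}\bz[\bk]-\frac1m\sum_{\bk\in\Lambda}\bz[\bk]>s\Big\}
\le\exp\Big(-\frac{ms^2}{2B^2}\Big).
\end{equation}
Consider the bilinear form
\[
D(\bx,\by)=\frac1n\sum_{\bk\in\Omega}(\A\bx)[\bk]\,(\A\by)[\bk]
-\frac1m\sum_{\bk\in\Lambda}(\A\bx)[\bk]\,(\A\by)[\bk].
\]
Our task is to bound $D(\bv,\bv)$ from above.

\medskip\noindent\emph{Binary images.}
For $\bx\in\{-1,1\}^\Omega$, let $\partial\bx\subseteq E$ be the set of edges whose endpoints carry
different signs. Because the grid is connected, $\partial\bx$ determines $\bx$ up to a global sign.
Hence
\begin{equation}\label{eq:count}
\sum_{\bx\in\{-1,1\}^\Omega}n^{-|\partial\bx|}\le2\sum_{F\subseteq E}n^{-|F|}
=2\Big(1+\frac1n\Big)^{|E|}\le2e^2.
\end{equation}
For $\bx,\by\in\{-1,1\}^\Omega$, each product $(\A\bx)[\bk]\,(\A\by)[\bk]$ has absolute value at
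most $\|\A\|_\infty^2$. By \eqref{eq:hoeffding}, the inequality
\begin{equation}\label{eq:binary}
D(\bx,\by)\le\|\A\|_\infty^2\sqrt{2\big(5+|\partial\bx|+|\partial\by|\big)\frac{\ln n}m}
\end{equation}
fails with probability at most $n^{-5-|\partial\bx|-|\partial\by|}$. By \eqref{eq:count}, the
probability that it fails for some pair is at most $4e^4n^{-5}$. This is at most $n^{-1}$, since
$4e^4<256\le n^4$. From now on, fix a set $\Lambda$ for which \eqref{eq:binary} holds for all pairs.

\medskip\noindent\emph{General images.}
Let $\bv\in[-M,M]^\Omega$. Draw $t$ uniformly from $[-M,M]$, and put $\bx[\bk]=1$ if $\bv[\bk]>t$
and $\bx[\bk]=-1$ otherwise. Then $\bx[\bk]=1$ with probability $(M+\bv[\bk])/(2M)$, and an edge
$\{\bk,\bk'\}$ lies in $\partial\bx$ with probability $|\bv[\bk]-\bv[\bk']|/(2M)$. Thus
\[
\EE\,\bx=\frac{\bv}M\qquad\text{and}\qquad\EE\,|\partial\bx|=\frac{\|\nabla\bv\|_1}{2M}.
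\]
Let $\by$ be an independent copy of $\bx$. Bilinearity, \eqref{eq:binary} and the concavity of the
square root give
\[
D(\bv,\bv)=M^2\,\EE\,D(\bx,\by)
\le\|\A\|_\infty^2M^2\sqrt{2\Big(5+\frac{\|\nabla\bv\|_1}M\Big)\frac{\ln n}m},
\]
which is \eqref{eq:sampling}. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}\label{sec:prooflemma}

Put $P_j=(I+S_j)/2$ and $Q_j=(I-S_j)/2$. These operators commute, and $P_j+Q_j=I$. For
$\bal\in\BB$, let
\[
T_{\bal}=P_1^{r-\alpha_1}Q_1^{\alpha_1}P_2^{r-\alpha_2}Q_2^{\alpha_2},\qquad
c_{\bal}=\binom r{\alpha_1}^{1/2}\binom r{\alpha_2}^{1/2}\le\binom r{\lfloor r/2\rfloor}.
\]
By \eqref{eq:masks} and \eqref{eq:transform}, $\W_{0,\bal}$ equals $c_{\bal}T_{\bal}$ up to a sign
and a periodic shift. Hence
$\|\W_{0,\bal}\bu\|_{\ell_1(\Omega)}=c_{\bal}\|T_{\bal}\bu\|_{\ell_1(\Omega)}$. The binomial theorem
and the identity $\binom{r-1}{\alpha-1}=\frac\alpha r\binom r\alpha$ give
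\[
Q_1=Q_1(P_1+Q_1)^{r-1}(P_2+Q_2)^r=\sum_{\bal\in\BB}\frac{\alpha_1}r\,c_{\bal}^2\,T_{\bal},
\]
and likewise for $Q_2$ with $\alpha_2$ in place of $\alpha_1$. Therefore
\[
\|\nabla\bu\|_1\le2\sum_{j=1}^2\|Q_j\bu\|_{\ell_1(\Omega)}
\le2\sum_{\bal\in\BB}\frac{\alpha_1+\alpha_2}r\,c_{\bal}\,\|\W_{0,\bal}\bu\|_{\ell_1(\Omega)}
\le4\binom r{\lfloor r/2\rfloor}\|\W\bu\|_1. \qquad\qed
\]

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \cite[Theorem~2.8]{CCY}, we have derived its error estimate from Hoeffding's
inequality, a count of binary images by their boundaries, and the binomial theorem. The resulting
bound has a smaller logarithmic factor and holds on a single event for all admissible images and
noise vectors. The power of $n$ is the same as in \cite{CCY}, and we make no claim that it is
optimal. The proof of Proposition~\ref{prop:sampling} uses only that $(\Omega,E)$ is a connected
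graph with $n\ge4$ vertices and at most $2n$ edges. It may therefore also be useful for restoration
problems on other sparse graphs.

\begin{thebibliography}{99}

\bibitem{BLRR} A. Blum, J. Lafferty, M. R. Rwebangira, R. Reddy, Semi-supervised learning using
randomized mincuts, in: Proc. 21st International Conference on Machine Learning, 2004.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Occam's razor, Inform.
Process. Lett. 24 (1987) 377--380.

\bibitem{CCW} J.-F. Cai, J. K. Choi, K. Wei, Approximation theory of total variation minimization
for data completion, arXiv:2207.07473, 2022.

\bibitem{CCY} J.-F. Cai, J. K. Choi, J. Yang, Approximation theory of wavelet frame based image
restoration, arXiv:2208.10416, 2022.

\bibitem{COS} J.-F. Cai, S. Osher, Z. Shen, Split Bregman methods and frame based image restoration,
Multiscale Model. Simul. 8 (2009/10) 337--369.

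\bibitem{CSY} J.-F. Cai, Z. Shen, G.-B. Ye, Approximation of frame based missing data recovery,
Appl. Comput. Harmon. Anal. 31 (2011) 185--204.

\bibitem{CD} A. Chambolle, J. Darbon, On total variation minimization and surface evolution using
parametric maximum flows, Int. J. Comput. Vis. 84 (2009) 288--307.

\bibitem{DHRS} I. Daubechies, B. Han, A. Ron, Z. Shen, Framelets: MRA-based constructions of wavelet
frames, Appl. Comput. Harmon. Anal. 14 (2003) 1--46.

\bibitem{GLLMR} P. Germain, A. Lacasse, F. Laviolette, M. Marchand, J.-F. Roy, Risk bounds for the
majority vote: from a PAC-Bayesian analysis to a learning algorithm, J. Mach. Learn. Res. 16 (2015)
787--860.

\bibitem{GT} S. S. Goh, K. M. Teo, Extension principles for tight wavelet frames of periodic
functions, Appl. Comput. Harmon. Anal. 25 (2008) 168--186.

\bibitem{Hanneke} S. Hanneke, An analysis of graph cut size for transductive learning, in: Proc.
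23rd International Conference on Machine Learning, 2006.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables,
J. Amer. Statist. Assoc. 58 (1963) 13--30.

\bibitem{McAllester} D. A. McAllester, Some PAC-Bayesian theorems, Mach. Learn. 37 (1999) 355--363.

\bibitem{Peierls} R. Peierls, On Ising's model of ferromagnetism, Proc. Cambridge Philos. Soc. 32
(1936) 477--481.

\bibitem{RS} A. Ron, Z. Shen, Affine systems in $L_2(\R^d)$: the analysis of the analysis operator,
J. Funct. Anal. 148 (1997) 408--447.

\end{thebibliography}

\end{document}
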